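# Proving Exchangeability of Dirichlet Diffusion Trees Using Departure Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof of Neal's theorem that a Dirichlet diffusion tree generates exchangeable data, jointly with the tree structure and the times and locations of divergences. A new path heads towards a given point of the tree with probability proportional to the number of earlier paths through that point, and diverges there at a rate inversely proportional to the same number. These factors cancel, and the product of what remains does not depend on the order of the paths. The proof covers every divergence function, including those that allow data points to coincide and those with infinite peaks, when peaks are interpreted as a change of time scale. The same cancellation also gives exchangeability when peaks are interpreted by the urn rule of the Dirichlet process.

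## 1 Introduction

A procedure that generates data points one after another defines a prior over distributions only if the sequence it produces is exchangeable. For Dirichlet diffusion trees this property is not evident from the definition, since each point is generated using counts of what its predecessors did. The main theorem of Neal (2001, Section 2.3) is that exchangeability holds, even when the latent tree is included along with the data.

Neal's proof works one segment of the tree at a time. It identifies the path that created the branch point ending the segment, expresses the choices of all later paths as a ratio of factorials, and checks that the index of the creating path drops out. The modification needed for divergence functions with infinite peaks is mentioned but not given. Knowles and Ghahramani (2011) use the same method for Pitman-Yor diffusion trees.

Another proof can be extracted from work on the critical beta-splitting tree of Aldous (1996). Aldous and Janson (2024, Section 2.4) start from a symmetric Markov splitting process, show that it is consistent under deletion of a leaf, and find the conditional law of the deleted leaf. The resulting growth algorithm is Neal's rule with a constant divergence function.

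The proof given here works one whole path at a time, and its only calculations are equations (1) and (2) below. No separate factor for each branch point has to be evaluated, and no second process is introduced. The two steps have precedents in Aldous and Janson's growth algorithm and in the "pilgrim process" of Dempsey and McCullagh (2014), and the density obtained is known for the beta-splitting model (McCullagh, Pitman, and Winkel 2008). My contribution is the short route from Neal's definition to this density.

Section 2 contains the definition and the complete proof. Section 3, which is not needed for that proof, treats a second interpretation of infinite peaks. In Section 4, I compare the argument with earlier ones.

## 2 Exchangeability of the Dirichlet diffusion tree prior

### 2.1 Generation of the tree and the data

The data points are the end points, $X_1(1),\ldots,X_n(1)$, of paths in $\mathbb{R}^p$ that leave the origin at time zero. The first path is a Brownian motion with covariance $\sigma^2 I$ per unit time. Each later path starts along the earlier ones, and obeys three rules:

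- At an existing branch point, it selects a branch with probability proportional to the number of earlier paths on that branch.
- On a segment used by $m$ earlier paths, it diverges at rate $a(t)/m$, where $a$ is the divergence function.
- After diverging, it moves by fresh Brownian increments until time one.

Let $A(t)$ be the mass that $a$ gives to $[0,t]$, including any peaks, and write its inverse as

$$g(s) = \inf\{t\in[0,1] : A(t)>s\}, \qquad 0\le s\le\infty,$$

with $g(s)=1$ if there is no such $t$. As in Neal's Section 2.4, we can generate the tree on the scale of $A$, which I will call *level*. That is, we apply the first two rules on $[0,\infty)$ with divergence rate $1/m$, and then assign the time $g(s)$ to a divergence at level $s$.

When $a$ is an ordinary function, locally integrable on $[0,1)$, this is the process just described. Indeed, a path at level $s$ and time $u=g(s)<1$ has its next divergence proposed at level $s+mE$, with $E$ standard exponential, and for $u\le t<1$,

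$$P\big(g(s+mE)>t\big) = \exp\big(-(A(t)-A(u))/m\big).$$

Levels beyond $A(1)$ are sent to time one, so paths that separate at such levels give identical data points.

When $a$ has peaks, Neal uses the inverse cumulative function to define the prior. I do the same, with divergences that are assigned the same time kept in order of level. In every case, then, there is just one random tree to study, in which each path continues to level infinity and the divergence rate is $1/m$.

### 2.2 Probability density of the tree

Write $[0,z]$ for the route from the root to a point $z$ of this tree, and $dy$ for length measured in levels. Let $m(y)$ be the number of paths through the point $y$, and let $m_i(y)$ be the number of these that precede path $i$. For $i\ge2$, the *departure point*, $z_i$, is the last point that path $i$ shares with an earlier path.

With probability one, each departure creates a new binary branch point. The tree is therefore specified by its structure (the nested groups of path labels) and the levels of its $n-1$ branch points. Densities will be with respect to counting measure on structures and Lebesgue measure on these levels, a measure that is unchanged by relabelling the paths. The structure determines which branch point is $z_i$, and on which segment of the earlier tree it lies. So the density of the tree is just the product of the conditional densities of $z_2,\ldots,z_n$.

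To depart at $z$, path $i$ must select the branches leading to $z$, avoid diverging on the way, and then diverge. If the successive segments of $[0,z]$ carry $c_0,c_1,\ldots,c_r$ earlier paths, the selections contribute

$$\frac{c_1}{c_0}\,\frac{c_2}{c_1}\cdots\frac{c_r}{c_{r-1}} \;=\; \frac{c_r}{c_0} \;=\; \frac{m_i(z)}{i-1}.$$

Given the earlier paths, the density of $z_i$ at $z$ is therefore

$$
\frac{m_i(z)}{i-1}\,\exp\Big(-\int_{[0,z]}\frac{dy}{m_i(y)}\Big)\,\frac{1}{m_i(z)}
\;=\;\frac{1}{i-1}\,\exp\Big(-\int_{[0,z]}\frac{dy}{m_i(y)}\Big).
\tag{1}
$$

Now multiply over $i=2,\ldots,n$, which adds the integrals. A point $y$ lies in $[0,z_i]$ exactly when path $i$ passes through $y$ and is not the first to do so. Whichever paths these are, their values of $m_i(y)$ are $1,2,\ldots,m(y)-1$. The density of the tree is thus

$$
\frac{1}{(n-1)!}\,\exp\Big(-\int_{\text{tree}}H_{m(y)-1}\,dy\Big),
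\tag{2}
$$

where $H_k=1+1/2+\cdots+1/k$ and $H_0=0$.

### 2.3 Proof of exchangeability

Let $S_{ij}$ be the level at which paths $i$ and $j$ separate, with $S_{ii}=\infty$, and let $T_{ij}=g(S_{ij})$ be the corresponding time. The matrix $S$ is simply another way of recording the tree.

**Theorem.** *For any divergence function, with peaks interpreted as in Section 2.1, any $n$, and any permutation $\pi$ of $1,\ldots,n$,*

$$
\Big((S_{\pi(i)\pi(j)})_{i,j},\ (X_{\pi(i)})_i\Big)\ \stackrel{d}{=}\ \Big((S_{ij})_{i,j},\ (X_i)_i\Big).
$$

*In particular, the joint distribution of the tree structure, the divergence times $T_{ij}$, the divergence locations $X_i(T_{ij})$, and the data points $X_i(1)$ is invariant under relabelling.*

**Proof.** The density (2) involves only lengths and numbers of paths, so the distribution of $S$ is invariant under relabelling. Given $S$, the paths are sums of independent Brownian increments, with paths $i$ and $j$ sharing those before time $T_{ij}$ and none afterwards. They are therefore jointly Gaussian, with mean zero and

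$$
\operatorname{Cov}\big(X_i(t),X_j(u)\mid S\big)=\sigma^2\min(t,u,T_{ij})\,I.
\tag{3}
$$

Relabelling the paths thus gives exactly the conditional distribution that belongs to the relabelled tree. ∎

The procedure generates the first $n$ points without reference to how many will follow, so the infinite sequence $X_1(1),X_2(1),\ldots$ is exchangeable. By de Finetti's theorem, an infinite exchangeable sequence in $\mathbb{R}^p$ is independent and identically distributed given some random distribution. The law of that random distribution is the Dirichlet diffusion tree prior.

## 3 Peaks that behave like Dirichlet processes

### 3.1 Two interpretations of a peak

Neal (2001, Section 5.1) identifies a single peak of mass $w=\log(1+\alpha)$ at time zero with a Dirichlet process of concentration $\alpha$. With the definition by $g$, this identification is not exact. Three data points coincide with probability $e^{-w}e^{-w/2}=(1+\alpha)^{-3/2}$, whereas the Dirichlet process gives $2/((1+\alpha)(2+\alpha))$.

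The identification becomes exact if peaks instead follow the urn rule of Blackwell and MacQueen (1973). Under this rule, a path that reaches a peak of mass $\log(1+\alpha)$ along with $m$ earlier paths diverges there with probability $\alpha/(m+\alpha)$, taken to be one if $\alpha=\infty$. Otherwise, it selects an existing branch in proportion to the counts.

The two interpretations cannot be mixed. Suppose we merged simultaneous divergences into one branch point, but kept $1-e^{-w/m}$ as the probability of diverging there. With $e^{-w}=1/4$, the groupings $\{1,2\},\{3\}$ and $\{1,3\},\{2\}$ would then have the unequal probabilities $1/8$ and $3/16$.

### 3.2 Proof of exchangeability with the urn rule

**Proposition.** *Let the divergence function consist of an ordinary part, $a(t)$, and at most countably many peaks that follow the urn rule. Then the joint distribution of the separation times $(T_{ij})$ and the paths $(X_i)$ is invariant under relabelling.*

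**Proof.** Since (3) still holds given $T$, we need only consider the tree. I will measure it in time rather than level, and count in $m(y)$ and $m_i(y)$ the paths arriving at $y$.

Suppose first that time runs over $[0,\infty)$, with $A(t)$ finite and tending to infinity. Since $(1+\alpha/m)^m\ge1+\alpha$, the probability that path $i$ has not diverged by time $t$ is at most $\exp(-A(t)/(i-1))$. Every path after the first therefore has a departure point.

Let $a(y)$ and $\alpha(y)$ be the values at the time of $y$, with $\alpha(y)=0$ away from peaks. Let $\mu$ be the measure on the tree consisting of $a(y)\,dy$ together with point masses $\alpha(y)$. Because $\alpha/(m+\alpha)=(\alpha/m)(1+\alpha/m)^{-1}$, divergence at a peak also carries a factor of $1/m$. This cancels as in (1), so the conditional distribution of $z_i$ is

$$
\frac{\mu(dz)}{i-1}\,\exp\Big(-\int_{[0,z]}\frac{a(y)\,dy}{m_i(y)}\Big)\prod_{y\in[0,z]}\Big(1+\frac{\alpha(y)}{m_i(y)}\Big)^{-1}.
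$$

Multiplying over $i$, and collecting the terms at each $y$ as in (2), gives

$$
\frac{\prod_{i=2}^n\mu(dz_i)}{(n-1)!}\,\exp\Big(-\int_{\text{tree}}H_{m(y)-1}\,a(y)\,dy\Big)\prod_{y}\prod_{k=1}^{m(y)-1}\Big(1+\frac{\alpha(y)}{k}\Big)^{-1}.
\tag{4}
$$

A branch point at a peak that has $d$ branches is the departure point of exactly $d-1$ paths, so it contributes $\alpha^{d-1}$ to $\prod_i\mu(dz_i)$. Every other branch point is binary with probability one, and contributes $a(t)\,dt$. No factor in (4) depends on the labels.

For a general divergence function on $[0,1]$, let $t_*$ be the supremum of the times at which $A$ is finite, or zero if there are none. By the bound above, $T_{ij}\le t_*$ with probability one for $i\ne j$, which settles the case $t_*=0$. Otherwise, fix $r<t_*$, and replace the divergence function after time $r$ by the constant one on $(r,\infty)$. This leaves the distribution of $(\min(T_{ij},r))_{i\ne j}$ unchanged, so by the case already treated, that distribution is invariant under relabelling. Letting $r$ increase to $t_*$ completes the proof. ∎

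## 4 Relationships to other proofs

### 4.1 Relationship to Neal's calculation

For an ordinary divergence function with $A$ finite before time one and $A(1)=\infty$, substituting $s=A(t)$ in (2) gives Neal's "tree factor" in the form

$$
\frac{1}{(n-1)!}\prod_v a(t_v)\exp\Big(-H_{m(v)-1}\,\big(A(t_v)-A(t_{u(v)})\big)\Big).
$$

Here $v$ ranges over branch points, and $u(v)$ is the preceding branch point or the root. For his four-point example, this equals

$$\tfrac16\,a(t_a)\,a(t_b)\,a(t_c)\exp\big(A(t_b)/6-A(t_a)-A(t_c)\big),$$

in agreement with his expression (4).

The main work in Neal's proof is to derive the factor $(n_1-1)!\,(n_2-1)!/(n_1+n_2-1)!$ for a branch point whose branches carry $n_1$ and $n_2$ paths. When all paths separate, these factors multiply to $1/(n-1)!$, whatever the tree. Equation (1) produces this constant directly, one factor per path, so that work can be omitted.

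### 4.2 Relationship to beta-splitting trees and the pilgrim process

McCullagh, Pitman, and Winkel (2008, equation (8) and Tables 1 and 2) give the probability of a structure in the critical beta-splitting model as $\frac{1}{(n-1)!}\prod_v 1/H_{m(v)-1}$, with independent exponential segment lengths of rates $H_{m(v)-1}$. Together these amount to (2). Their model is exchangeable by definition, so what remains to be shown is that the sequential rule generates it.

Aldous and Janson (2024, Theorems 2.3 and 2.4) show this. Their argument needs the symmetric splitting rates in advance, verifies that hiding a leaf preserves them, and then computes the behaviour of the hidden leaf given the rest of the tree. They also give a proof by explicit densities, in an appendix, which they describe as longer. Their growth algorithm sends the new path towards a uniformly chosen earlier leaf, which is the probabilistic meaning of the factor $m_i(z)/(i-1)$ in (1).

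The passage from (1) to (2) is the same accounting that Dempsey and McCullagh (2014, Section 3) use to total the tolls paid by successive travellers along a line. In their Section 5.2, they also observe that successive branch probabilities telescope in the critical beta-splitting model.

## 5 Discussion

The proof shows why the divergence rate is divided by $m$. This division offsets the attraction of heavily used branches, so that the earlier counts affect the density of a departure point only through the chance of not having diverged sooner. Those chances combine symmetrically, since the $k$th path through any point finds $k-1$ paths there before it, regardless of their labels. The argument concerns exchangeability only, and does not address Neal's conjectures about absolute continuity.
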